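# A sharp lower bound for hierarchies of higher order kernels

Claude

*Autonomous unpublished manuscript*

**Summary.** The Epanechnikov hierarchy is known to minimize the leading term of the mean integrated squared error (MISE) when the order and the shape of the kernel are fixed. We ask whether another hierarchy can do better when both vary with the sample size $n$. We bound from below the low frequency bias of any square integrable kernel of any hierarchy in terms of its order and its $L^2$ norm. The Epanechnikov kernel of even order $p$ attains the bound up to a change of scale $1+O((\log p/p)^{2/3})$. Suppose that the characteristic function of the estimated density has a modulus comparable to a positive, decreasing, rapidly varying function, as for the normal, stable, logistic and Student laws. We show that the Epanechnikov hierarchy is then asymptotically optimal uniformly over all even orders $p$. The competitors are all non-random kernels of hierarchies whose polynomial factor has degree at most $p-2$. For the normal and Cauchy densities we find the least MISE explicitly as $p$ and $n$ tend to infinity. It is equivalent to that of the best unrestricted kernel if and only if $p/\log n\to\infty$.

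*Mathematics Subject Classification (2020):* 62G07, 62G20, 42C05, 30C80

## 1 Introduction

The problem is best seen on the exact error of a density estimate. Let $X_1,\dots,X_n$ be independent with square integrable density $f$, and let $f_n(x)=n^{-1}\sum_i K(x-X_i)$, the window-width being absorbed in the real function $K\in L^2$. Write $\hat K(s)=\int e^{-isx}K(x)\,dx$. By Parseval's formula,

$$\pi\,\mathrm{MISE}_n(K)=\int_0^\infty|1-\hat K|^2|\hat f|^2+\frac1n\int_0^\infty|\hat K|^2\,(1-|\hat f|^2).\tag{1.1}$$

Thus $\hat K$ should be close to one at low frequencies, while

$$v(K)=\pi\int K^2=\int_0^\infty|\hat K|^2$$

should be small.

Berlinet (1993) attaches to a density $K_0$ the hierarchy of kernels $\mathscr K_r(x,0)K_0(x)$, where $\mathscr K_r$ is the reproducing kernel in $L^2(K_0)$ of the space $V_r$ of polynomials of degree at most $r$. These are also the equivalent kernels of local polynomial regression (Müller 1987; Sidorenko and Riedel 1993). The density $\frac34(1-x^2)_+$ of Epanechnikov (1969) generates kernels $E_2,E_4,\dots$ of orders $2,4,\dots$. The kernel $E_p$ minimizes $(\int K^2)^p|\int x^pK|$ among kernels of order $p$ with $p-2$ sign changes. Versions of this result are due to Gasser et al. (1985), Granovsky and Müller (1989), Berlinet (1993, Theorem 9) and Fan et al. (1997).

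This criterion comes from a Taylor expansion of (1.1) for a fixed shape and a fixed order. But a hierarchy is meant to let the order vary, as it does in Berlinet's multiple kernel method. For a very smooth density the order should tend to infinity with $n$, and the first non-vanishing moment then no longer describes the bias. This raises two questions:

- Can a basic density $K_0$, chosen with knowledge of $f$ and $n$, improve on the Epanechnikov hierarchy when the order grows?
- How large must the order be before some hierarchy performs as well as the best kernel?

We answer them with a lower bound valid in a class $\mathcal H_p$, defined in Sect. 2. This class contains every square integrable kernel of every hierarchy whose polynomial factor has degree at most $p-2$. The bound, proved in Sect. 3, controls $\int_0^t|1-\hat K|^2$ for every $t\le v(K)$ and requires no regularity or symmetry of $K_0$. Section 4 shows that a single rescaling of $E_p$ attains it for all these $t$, at the cost of a factor in $v(K)$ which tends to one as $p\to\infty$.

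In Sect. 5 we assume that $|\hat f|$ is comparable to a positive, decreasing, rapidly varying function, and we prove that

$$\sup_{p\ \mathrm{even}}\ \frac{\inf_{h>0}\mathrm{MISE}_n\big(h^{-1}E_p(\cdot/h)\big)}{\inf_{K\in\mathcal H_p}\mathrm{MISE}_n(K)}\longrightarrow1\qquad(n\to\infty).$$

For such densities the answer to the first question is therefore negative. Section 6 answers the second for the normal and Cauchy densities. For the standard Cauchy density, for instance, and any even orders $p=p_n\to\infty$,

$$\inf_{K\in\mathcal H_p}\mathrm{MISE}_n(K)\sim\frac{2p+1}{2\pi n}\,\sinh\frac{\log n}{2p+1},$$

whereas the best kernel in $L^2$ gives $(\log n)/(2\pi n)$. Throughout, kernels may depend on $n$ and $f$ but not on the sample. We do not treat estimates of derivatives.

The unrestricted optimum goes back to Watson and Leadbetter (1963), and Davis (1977) studied the Fourier integral kernel against this benchmark. Hall and Marron (1988) considered the choice of order within one family of kernels. Marron and Wand (1992) and Hansen (2005) computed the exact MISE of Gaussian-based and polynomial kernels for normal mixtures and compared orders numerically. These comparisons concern prescribed families. We know of no earlier lower bound covering all hierarchies that is sharp when the order grows.

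Our proofs use the Laplace transform of $1-\hat K$ and adapt three known ideas. Lemma 1 is a variant of the classical fact that the functions of the second kind of a positive weight have no non-real zeros. Lemma 2 is a direct proof of an inequality suggested by the formula of Richter and Sundberg (1991) for local Dirichlet integrals. Lemma 4 uses a logarithmic derivative in the manner of the Borel–Nevanlinna approach to Picard's theorem (see Hayman 1964).

## 2 Hierarchies and their Laplace transforms

From now on $p\ge2$ is an even integer, and

$$k=p+1,\qquad\delta_p=(\log p/p)^{2/3}.$$

In Sects. 2 to 5.1 the constants implied by $O(\cdot)$ are absolute.

Let $\mathcal H_p$ be the set of real $K\in L^2$ for which there is a non-zero real polynomial $q$, of degree $d\le p-2$, such that $\int(1+|x|^d)|K|<\infty$ and

$$qK\ge0\ \text{ a.e.},\qquad\int PK=P(0)\quad\text{for all }P\in V_d.\tag{2.1}$$

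This class increases with $p$ and is invariant under $K\mapsto h^{-1}K(\cdot/h)$. Taking $q=\mathscr K_r(\cdot,0)$ shows that it contains every square integrable kernel $\mathscr K_r(\cdot,0)K_0$ with $r\le p-2$. For symmetric $K_0$ these are the members of the hierarchy up to order $p$. The class also contains all square integrable kernels of order $p$ with $p-2$ sign changes.

Positive quadratic factors of $q$ can be removed without affecting (2.1), and $q(0)=\int qK>0$. We shall therefore assume that

$$q(x)=\prod_{l=1}^d(1-x/x_l),\qquad x_l\in\mathbb R\setminus\{0\}.$$

For $K\in\mathcal H_p$ and $\operatorname{Im}z>0$ put

$$T=1-\hat K,\qquad C(z)=\int_0^\infty T(s)e^{isz}\,ds,\qquad F(z)=-izC(z)=\int\frac{xK(x)}{x-z}\,dx.$$

The last equality follows from Fubini's theorem and $\int K=1$. We use the Schwarz–Pick lemma in the following form: if $\varphi$ is holomorphic with positive real part on $\operatorname{Im}z>a$, then $|\varphi'(z)|\le\operatorname{Re}\varphi(z)/(\operatorname{Im}z-a)$.

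**Lemma 1** *Let $K\in\mathcal H_p$. In the upper half-plane,*

$$C(z)=\frac{iH(z)}{z^2q(z)},\tag{2.2}$$

*where $H$ is holomorphic and $\operatorname{Im}H>0$. Hence $C$ has no zeros, a continuous branch of $\arg C$ takes its values in an open interval of length $k\pi$, and $|C'(z)/C(z)|\le k/\operatorname{Im}z$.*

*Proof.* As a function of $x$, the expression $x(q(x)-q(z))/(x-z)$ is a polynomial of degree at most $d$ which vanishes at $0$. By (2.1),

$$H(z):=zq(z)F(z)=\int\frac{xz}{x-z}\,q(x)K(x)\,dx.$$

Therefore

$$\operatorname{Im}H(z)=\operatorname{Im}z\int\frac{x^2q(x)K(x)}{|x-z|^2}\,dx>0.$$

Formula (2.2) writes $C$ as a product of $d+3\le k$ factors, each with values in an open half-plane whose boundary contains $0$. This gives the statements on zeros and argument. By the Schwarz–Pick lemma, the logarithmic derivative of each factor has modulus at most $1/\operatorname{Im}z$. □

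The absence of zeros already limits the decay of $C$, whatever the order.

**Lemma 2** *Let $K\in\mathcal H_p$ with $v(K)\le1$. Then $|C(z)|<1$ for $\operatorname{Im}z>2$, and*

$$|C(iy)|\ge y^{-1}e^{-y-1/2}\qquad(y>0).$$

*Proof.* The function $L(z)=\int_0^\infty\hat K(s)e^{isz}ds$ belongs to the Hardy space $H^2$, and $\int|L(x)|^2dx\le2\pi$. The Cauchy–Schwarz inequality gives $|L(z)|\le(2\operatorname{Im}z)^{-1/2}$. Since $C(z)=i/z-L(z)$, the first assertion follows. Splitting the integral at a large fixed frequency also gives $L(iy)=o(y^{-1/2})$ as $y\to0$.

We have $F(z)-1=izL(z)$. Cauchy's formula for the $H^2$ function $\zeta L(\zeta)/(\zeta-\bar z)$ shows that $zL(z)$ is the Poisson integral of $xL(x)$. By Jensen's inequality,

$$\tfrac12|F(z)-1|^2\le Q(z):=\frac{\operatorname{Im}z}{2\pi}\int\frac{x^2|L(x)|^2}{|x-z|^2}\,dx.$$

Since $F$ has no zeros, the function $U=\operatorname{Re}F-1-\log|F|+Q$ is harmonic, and

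$$U\ge\tfrac12(|F|^2-1)-\log|F|\ge0.\tag{2.3}$$

By Harnack's inequality, $U(iy)/y$ is non-increasing. We have $Q(iy)\le y$. As $y\to0$, the difference $U(iy)-Q(iy)$ is $O(|F(iy)-1|^2)=o(y)$. Hence $U(iy)\le y$ for every $y>0$, and (2.3) yields $-\log|F(iy)|\le y+\frac12$. □

To take the order into account we introduce

$$\eta(x)=\sup_{\theta\ge0}\,(\theta-x\sinh\theta),\qquad\Phi_p(x)=e^{-2p\,\eta(x)}\qquad(x>0).$$

The function $\eta$ is convex and non-increasing, and it vanishes for $x\ge1$. For $x\le1$ the supremum is attained at $\cosh\theta=1/x$, and

$$\eta(x)=\log\frac{1+\sqrt{1-x^2}}{x}-\sqrt{1-x^2}=\int_x^1\frac{\sqrt{1-u^2}}{u}\,du.$$

For $x,x'\in(0,1]$ these expressions give

$$x\le e^{-\eta(x)}\le\tfrac e2\,x,\qquad\Phi_p(xx')\le\Phi_p(x)\Phi_p(x'),\qquad\eta(x)\ge\tfrac23(1-x)^{3/2}.\tag{2.4}$$

Consequently, for every $a>0$ and every sufficiently large $A$, depending on $a$ only,

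$$\Phi_p\Big(\frac{x}{1+A\delta_p}\Big)\le p^{-a}\,\Phi_p(x)\qquad(p\ge2,\ 0<x\le1).\tag{2.5}$$

Indeed, $2p\,\eta(1/(1+A\delta_p))\ge\frac43(A/2)^{3/2}\log p$ as soon as $A\delta_p\le1$. The finitely many remaining values of $p$ are handled by increasing $A$, since $\eta(0+)=\infty$.

**Lemma 3** *There is a number $\lambda$ depending only on $p$, with $1<\lambda=1+O(\delta_p)$, such that for all $K\in\mathcal H_p$ with $v(K)\le1$ and all $t,y>0$,*

$$\frac{e^{-ty}}{|C(iy)|}\le4p\,e^{k\eta(t/\lambda)}.$$

*Proof.* By Lemmas 1 and 2, adding an imaginary constant to $-k^{-1}\log C$ gives a function $W=u+iw$ with $u>0$ and $|w|<\pi/2$ on $\operatorname{Im}z>2$. In this half-plane

$$\operatorname{Re}\sinh W=\sinh u\cos w>0,\qquad|\cosh W|\ge\cosh u\cos w.$$

The Schwarz–Pick lemma for $\sinh W$ gives $|W'(z)|\le\tanh u/(\operatorname{Im}z-2)$. Hence $\sinh u(iy)/(y-2)$ is non-increasing for $y>2$.

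Put

$$y_0=2+p^{2/3}(\log p)^{1/3},\qquad y_1=y_0+\tfrac12+\log y_0,\qquad\lambda=\frac{k\sinh(y_1/k)}{y_0-2}.$$

We have $y_1/(y_0-2)=1+O(\delta_p)$ and $(y_1/k)^2=O(\delta_p)$, so that $1<\lambda=1+O(\delta_p)$.

Lemma 2 gives $u(iy_0)\le y_1/k$. Thus $\sinh u(iy)\le\lambda y/k$ for $y\ge y_0$. For $y\le y_0$, convexity gives $\sinh(y/k)\le\lambda y/k$, and Lemma 2 gives $1/|C(iy)|\le4pe^y$ because $y_0\le2p$. In both cases

$$1/|C(iy)|\le4p\,e^{k\theta},\qquad\text{where }\sinh\theta=\lambda y/k.$$

It remains to note that $k\theta-ty=k(\theta-(t/\lambda)\sinh\theta)\le k\eta(t/\lambda)$. □

## 3 A lower bound for the bias

A lower bound for $C$ does not by itself say at which frequencies $T$ is large. The next lemma uses the absence of zeros a second time to obtain information on a prescribed interval $[0,t]$.

**Lemma 4** *Let $K\in\mathcal H_p$, $t>0$ and $N(t)=\sup_{y\ge1/t}e^{-ty}/|C(iy)|$. Then $N(t)$ is finite and*

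$$\Big(t\int_0^t|T|^2\Big)^{1/2}\ge\frac1{25\,p^2N(t)}.$$

*Proof.* Let $b$ denote the left side, so that $\int_0^t|T|\le b$. Write $G(z)=e^{-itz}C(z)=G_-(z)+G_+(z)$, where

$$G_-(z)=\int_0^tT(s)e^{i(s-t)z}ds,\qquad G_+(z)=\int_t^\infty T(s)e^{i(s-t)z}ds.$$

By Lemma 1, $G'/G$ is holomorphic in the upper half-plane, and its modulus is at most $(k+1)t$ on $\operatorname{Im}z\ge1/t$. Consider

$$\Delta=G_-'-\frac{G'}{G}\,G_-=-G_+'+\frac{G'}{G}\,G_+.$$

Since $T$ is bounded, $G_+$ and $G_+'$ are bounded on $\operatorname{Im}z\ge1/t$. The second expression shows that $\Delta$ is bounded there too.

On the line $\operatorname{Im}z=1/t$ we have $|G_-|\le eb$ and $|G_-'|\le etb$. The first expression therefore gives

$$|\Delta|\le e(k+2)tb\tag{3.1}$$

on that line. By the Phragmén–Lindelöf principle, (3.1) holds throughout $\operatorname{Im}z\ge1/t$.

The derivative of $\log(1/|G(iy)|)$ with respect to $y$ is at most $k/y-t$, hence at most $-t/2$ for $y\ge2k/t$. It follows that $N(t)<\infty$, that $|G(iy)|\to\infty$, and that

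$$\int_{1/t}^\infty\frac{dy}{|G(iy)|}\le\frac{(2k+1)N(t)}{t}.$$

Now $(G_-/G)'=\Delta/G$, and $G_-/G=1-G_+/G$ tends to $1$ along the imaginary axis. Integrating from $i/t$ to $i\infty$, we obtain

$$1\le ebN(t)+e(k+2)(2k+1)\,bN(t)=e(p+2)(2p+5)\,bN(t)\le25p^2\,bN(t).\qquad\square$$

In what follows

$$\lambda_p=1+A\delta_p,$$

where $A\ge2$ is an absolute constant large enough for the proofs of Theorems 1 and 2.

**Theorem 1** *Let $p\ge2$ be even, $K\in\mathcal H_p$ and $\omega\ge v(K)$. Then, for $0<t\le\omega$,*

$$\frac1t\int_0^t|1-\hat K(s)|^2\,ds\ \ge\ p^2\,\Phi_p\Big(\frac{t}{\lambda_p\omega}\Big).$$

*Proof.* By rescaling we may take $\omega=1$. Lemmas 3 and 4 and the first inequality in (2.4) give

$$\frac1t\int_0^t|T|^2\ge\frac{e^{-2(p+1)\eta(t/\lambda)}}{(100\,p^3t)^2}\ge\frac{\Phi_p(t/\lambda)}{(100\,\lambda p^3)^2}.$$

Since $\lambda=1+O(\delta_p)$, there is an absolute $a$ such that $p^2(100\lambda p^3)^2\le p^a$ for all $p\ge2$. Apply (2.5) with this $a$ and $x=t/\lambda$. The product of the two changes of scale is at most $\lambda_p$ if $A$ is large enough. □

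*Remark.* The bound depends on the sign condition in (2.1). The kernel $\sin(\omega x)/(\pi x)$ has $v(K)=\omega$ and $\hat K=1$ on $[0,\omega)$, and it is an $L^2$ limit of kernels of any prescribed order.

## 4 Sharpness of the bound

We write $E_{p,h}=h^{-1}E_p(\cdot/h)$. This kernel belongs to $\mathcal H_p$.

**Theorem 2** *Let $p\ge2$ be even, $\omega>0$ and $h=p/(\lambda_p\omega)$. Then $v(E_{p,h})\le(1+1/p)\lambda_p\omega$ and*

$$|1-\hat E_{p,h}(t)|^2\le p^{-2}\,\Phi_p(t/\omega)\qquad(0<t\le\omega).$$

*Proof.* Let $P_j$ be the Legendre polynomials, normalized by $P_j(1)=1$. By the Christoffel–Darboux formula (Szegő 1975), evaluation at $0$ on $V_{p-1}\subset L^2[-1,1]$ is represented by

$$\ell(x)=-\frac p2\,P_p(0)\,\frac{P_{p-1}(x)}x.$$

The polynomial $\ell+\frac p2P_p(0)P_p$ has degree $p$, represents the same functional on $V_{p-1}$ and vanishes at $\pm1$. By uniqueness of the reproducing kernel for the weight $1-x^2$, it coincides with $E_p$ on $[-1,1]$.

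We have $\int_{-1}^1\ell^2=\ell(0)$ and $P_{p-1}'(0)=-pP_p(0)$. Together with Wallis' inequality $P_p(0)^2\le2/(\pi p)$, this gives

$$v(E_p)=\frac{\pi p^2}2\,P_p(0)^2\Big(1+\frac1{2p+1}\Big)\le p+1.$$

The first assertion follows, and so does $\int|E_p|\le(2(p+1)/\pi)^{1/2}\le\sqrt p$.

Let $s,\theta>0$. The function $\cos sz$ is bounded by $e^{s\sinh\theta}$ inside the ellipse with semi-axes $\cosh\theta$ and $\sinh\theta$. By Bernstein's estimate (Trefethen 2013, Theorem 8.1), its $j$th Chebyshev coefficient on $[-1,1]$ has modulus at most $2e^{s\sinh\theta-j\theta}$. The odd coefficients vanish, and $E_p$ reproduces at $0$ the terms of degree less than $p$. Hence

$$|1-\hat E_p(s)|\le(1+\sqrt p)\,\frac{2e^{s\sinh\theta-p\theta}}{1-e^{-2\theta}}.$$

Take $s=ht=px$, where $x=t/(\lambda_p\omega)$, and choose $\cosh\theta=1/x$. Since $x\le1/\lambda_p$ and $\lambda_p\ge1+1/p$,

$$(1-e^{-2\theta})^2\ge\tanh^2\theta=1-x^2\ge\frac1{p+1}.$$

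Therefore $|1-\hat E_{p,h}(t)|^2\le16p(p+1)\,\Phi_p(t/(\lambda_p\omega))$, and (2.5) completes the proof. □

**Corollary.** *Let $K\in\mathcal H_p$, $\omega=v(K)$ and $h=p/(\lambda_p^2\omega)$. Then $v(E_{p,h})\le(1+O(\delta_p))\,v(K)$, and for every non-negative non-increasing function $g$,*

$$\int_0^\omega|1-\hat E_{p,h}|^2g\le p^{-4}\int_0^\omega|1-\hat K|^2g.$$

*Proof.* If $g$ is the indicator of $[0,t]$ with $t\le\omega$, combine Theorem 1 with Theorem 2 applied to $\lambda_p\omega$. On $[0,\omega]$ a general $g$ is almost everywhere a positive mixture of such indicators. □

## 5 Optimality for the mean integrated squared error

We impose the following condition on the density $f$.

**(D)** There are a constant $\Lambda\ge1$ and a continuous, positive, strictly decreasing function $g$ on $[0,\infty)$ such that

$$g/\Lambda\le|\hat f|^2\le g,\qquad\lim_{t\to\infty}g(ct)/g(t)=0\quad\text{for every }c>1.$$

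It holds for the stable laws, including the normal and Cauchy laws, and for the logistic, Gumbel and Student laws. It is preserved by convolution.

Under (D), $g$ decreases faster than any power. For $n\ge2$ define $t_n$ by $g(t_n)=1/n$, so that $t_n\to\infty$. Summing over the intervals $[c^jt_n,c^{j+1}t_n]$, and then letting $c$ decrease to $1$, we find

$$\int_{t_n}^\infty g=o(t_n/n).\tag{5.1}$$

We shall compare

$$I_n(p)=\inf_{K\in\mathcal H_p}\mathrm{MISE}_n(K),\qquad J_n(p)=\inf_{h>0}\mathrm{MISE}_n(E_{p,h})$$

with the explicit quantity

$$M_n(p)=\min_{\omega\ge t_n}\Big\{\frac\omega n+\int_0^\infty g(s)\,\Phi_p(s/\omega)\,ds\Big\}.$$

### 5.1 Large orders

**Theorem 3** *Assume* (D). *There are an absolute constant $A'$ and a sequence $\gamma_n\to0$, independent of $p$, such that for all even $p\ge\sqrt\Lambda$,*

$$\frac{1-\gamma_n}{\lambda_p}\,M_n(p)\le\pi I_n(p)\le\pi J_n(p)\le(1+A'\delta_p+\gamma_n)\,M_n(p).$$

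*Moreover, $\inf_{K\in L^2}\mathrm{MISE}_n(K)\sim t_n/(\pi n)$.*

*Proof.* For any real $K\in L^2$ put $T=1-\hat K$ and

$$B(K)=\int_0^\infty|T|^2|\hat f|^2,\qquad R_n(K)=B(K)+\frac{v(K)}n.$$

Since $|\hat K|^2\le2+2|T|^2$, formula (1.1) gives

$$\Big(1-\frac2n\Big)R_n(K)-\frac2n\int_0^\infty g\ \le\ \pi\,\mathrm{MISE}_n(K)\ \le\ R_n(K).\tag{5.2}$$

Let $\omega=\max(v(K),t_n)$ and $0<\varepsilon<\frac12$. We bound $1-|\hat K|^2$ by $1$ on $[(1-\varepsilon)t_n,t_n]$, and by $2|T|\le\varepsilon+|T|^2/\varepsilon$ on $[0,(1-\varepsilon)t_n]$. This gives

$$\frac{\omega-v(K)}n\le\frac1n\int_0^{t_n}(1-|\hat K|^2)_+\le\frac{2\varepsilon t_n}n+\frac{\Lambda B(K)}{\varepsilon\,n\,g((1-\varepsilon)t_n)}.$$

By (D), $ng((1-\varepsilon)t_n)\to\infty$. Hence $R_n(K)\ge(1-2\varepsilon)(B(K)+\omega/n)$ for all $K$ once $n$ is large. As $\omega\ge t_n\to\infty$, (5.2) yields, uniformly in $K\in L^2$,

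$$\pi\,\mathrm{MISE}_n(K)\ge(1-o(1))\,\big(B(K)+\omega/n\big).\tag{5.3}$$

This is the lower bound in the last assertion of the theorem. The kernel $\sin(t_nx)/(\pi x)$ gives the matching upper bound by (5.1).

Now let $K\in\mathcal H_p$ with $p^2\ge\Lambda$. For $t\le t_n$, Theorem 1 gives

$$\int_0^t|T|^2\ge\Lambda\int_0^t\Phi_p\big(s/(\lambda_p\omega)\big)\,ds.$$

Mixing indicators as in the Corollary, we get $B(K)\ge\int_0^{t_n}g(s)\Phi_p(s/(\lambda_p\omega))\,ds$. Thus

$$B(K)+\frac\omega n\ge\frac1{\lambda_p}\Big(M_n(p)-\int_{t_n}^\infty g\Big).$$

Since $M_n(p)\ge t_n/n$, the lower bound for $I_n(p)$ follows from (5.1) and (5.3).

For the upper bound, let $\omega$ now be a minimizer in $M_n(p)$, and let $E=E_{p,h}$ be the kernel of Theorem 2. Then $v(E)\le(1+O(\delta_p))\omega$ and $|\hat E|\ge1-1/p$ on $[0,\omega]$. Consequently $\int_\omega^\infty|\hat E|^2=O(\delta_p)\,\omega$. Since $g\le1/n$ beyond $\omega$,

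$$B(E)\le\int_0^\omega g(s)\Phi_p(s/\omega)\,ds+2\int_{t_n}^\infty g+O(\delta_p)\,\frac\omega n.$$

Add $v(E)/n$ and use (5.1) and (5.2). □

### 5.2 Uniformity over all even orders

For bounded orders we use the theorem of Granovsky and Müller (1989), recalled in Berlinet (1993, Sect. 5.2.2): *if $p$ is even and $K$ is a square integrable kernel of order $p$ with $p-2$ sign changes on $\mathbb R$, then*

$$v(K)^p\,\Big|\int x^pK\Big|\ \ge\ m_p:=v(E_p)^p\,\Big|\int x^pE_p\Big|.\tag{5.4}$$

Our competitors depend on $n$ and need not have a moment of order $p$, so a compactness argument is required. In this subsection constants may depend on $p$, on $f$ and on the sequences considered.

**Lemma 5** *Fix $p$. Let $K_j\in\mathcal H_p$ with $v(K_j)=1$, and put $T_j=1-\hat K_j$. Suppose that $0<\tau_j\to0$ and*

$$\int_0^1|T_j(\tau_js)|^2\,ds=O(\tau_j^{2p}).\tag{5.5}$$

*Then, along a subsequence, $\liminf_j\tau_j^{-p}|T_j(\tau_js)|\ge m_ps^p/p!$ for every $s>0$.*

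*Proof.* We first locate the roots of the polynomials $q_j$ attached to $K_j$. By Lemma 4 and (5.5) there are $y_j\ge1/\tau_j$ such that

$$|C_j(iy_j)|=O(\tau_j^ke^{-\tau_jy_j})=O(y_j^{-k}).$$

On the other hand, $y|H(iy)|$ is non-decreasing by the Schwarz–Pick lemma. So, for $v(K)=1$ and $y\ge1$, formula (2.2) and Lemma 2 give

$$y^k|C(iy)|\ge e^{-3/2}\,y^{p-2-d}\prod_{l=1}^d\frac{y\,|x_l-i|}{|x_l-iy|}.$$

Each factor of the product is at least $1$ and at least $\min(|x_l|,y)/\sqrt2$. Therefore, for large $j$, the polynomial $q_j$ has degree $r:=p-2$ and its roots lie in a fixed interval $[-a,a]$.

Let $\tilde q_j$ be the monic multiple of $q_j$. Passing to a subsequence, we may suppose that $\sigma\tilde q_jK_j\ge0$ for a fixed sign $\sigma$, that $\tilde q_j\to\tilde q$, and that $K_j\to K$ weakly in $L^2$. Then $\sigma\tilde qK\ge0$ and $v(K)\le1$. Since $r$ is even, $\sigma K_j\ge0$ outside $[-a,a]$.

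Next we control the tails. Put $\rho(u)=e^{-iu}-\sum_{l\le r}(-iu)^l/l!$. By (2.1),

$$-T_j(t)=\int\rho(tx)K_j(x)\,dx.$$

The function $\rho_0=(-1)^{p/2}\operatorname{Re}\rho$ is, up to sign, a Taylor remainder of the cosine. It satisfies $0\le\rho_0(u)\le u^p/p!$ and $\rho_0(u)\sim u^p/p!$ at $0$. Its behaviour at $0$ and at infinity also gives $\int_0^1\rho_0(su)\,ds\ge c\min(u^p,u^r)$ for some $c>0$.

Integrate $\operatorname{Re}T_j(\tau_js)$ over $0\le s\le1$. The result is $O(\tau_j^p)$ by (5.5), and so is the contribution of $|x|\le a$. Since $K_j$ has constant sign elsewhere, we obtain

$$\int x^r\mu_j(x)^2\,|K_j(x)|\,dx=O(1),\qquad\text{where }\mu_j(x)=\min(|x|,1/\tau_j).$$

It follows that $\int x^p|K|<\infty$ and that, uniformly for $1\le\xi\le1/\tau_j$,

$$\int_{|x|>\xi}x^r\mu_j(x)\,|K_j(x)|\,dx=O(1/\xi).\tag{5.6}$$

By (5.6) the moments of $K_j$ up to order $r$ converge to those of $K$. For $0<s\le1$ we have $\tau_j^{-r-1}|\rho(\tau_jsx)|=O(x^r\mu_j(x))$, so (5.6) also gives

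$$-\tau_j^{-r-1}\,T_j(\tau_js)\longrightarrow\frac{(-is)^{r+1}}{(r+1)!}\int x^{r+1}K.$$

By (5.5) and Fatou's lemma this limit is zero. Thus $\int PK=P(0)$ on $V_{p-1}$, and

$$\sigma\int x^pK=\sigma\int x^2\tilde qK>0.$$

So $K$ has order $p$ and at most $p-2$ sign changes. It cannot have fewer, because $\int x^2PK=0$ for every polynomial $P$ of degree less than $p-2$. By (5.4), $\sigma\int x^pK\ge m_p$.

Finally, for $s>0$ and $\xi\ge a$,

$$\tau_j^{-p}|T_j(\tau_js)|\ge\sigma\int_{-\xi}^{\xi}\tau_j^{-p}\rho_0(\tau_jsx)K_j(x)\,dx\longrightarrow\frac{s^p}{p!}\,\sigma\int_{-\xi}^\xi x^pK.$$

Letting $\xi\to\infty$ completes the proof. □

**Theorem 4** *Under* (D),

$$\lim_{n\to\infty}\ \sup_{p\ \mathrm{even}}\ \frac{J_n(p)}{I_n(p)}=1.$$

*Proof.* The ratio is at least $1$. Given $\varepsilon>0$, Theorem 3 bounds it by $1+\varepsilon$ for all $p\ge p_0$ and $n\ge n_0$. It therefore suffices to treat a fixed $p$. Put

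$$\beta=\Big(\frac{m_p}{p!}\Big)^2\int_0^\infty s^{2p}|\hat f(s)|^2ds,\qquad R_n^*=\min_{\omega>0}\Big(\frac\omega n+\beta\omega^{-2p}\Big).$$

Then $R_n^*$ is a constant multiple of $n^{-2p/(2p+1)}$. By Taylor's formula and dominated convergence, $B(E_{p,h})\sim\beta\,v(E_{p,h})^{-2p}$ as $h\to0$. Hence $\pi J_n(p)\le(1+o(1))R_n^*$.

Choose $K_n\in\mathcal H_p$ with $\mathrm{MISE}_n(K_n)\sim I_n(p)$, and put $\omega_n=v(K_n)$. By (5.2), $R_n(K_n)=O(R_n^*)$. Thus

$$\omega_n=O(n^{1/(2p+1)}),\qquad B(K_n)=O(R_n^*)=O(\omega_n^{-2p}).$$

Since $B(K_n)\to0$ and $\hat f$ has no zeros, $\hat K_n\to1$ locally in $L^2$. Hence $\omega_n\to\infty$.

Lemma 5, with $\tau_n=1/\omega_n$, now applies to every subsequence of the kernels $\omega_n^{-1}K_n(\cdot/\omega_n)$. Together with Fatou's lemma it gives $B(K_n)\ge(1-o(1))\beta\omega_n^{-2p}$. By (5.2), $\pi I_n(p)\ge(1-o(1))R_n^*$. □

*Remark.* Monotonicity of $|\hat f|$ alone is not enough. For the standard exponential density, (1.1) is minimized by $K^*(x)=\frac12\sqrt n\,e^{-\sqrt n|x|}$. This kernel belongs to every $\mathcal H_p$ and has MISE equal to $1/(2+2\sqrt n)$. Completing the square in (1.1) shows that the MISE of any $K$ exceeds this by at least $n^{-1}\int(K-K^*)^2$. The Laplace density is at positive $L^2$ distance from the set of rescalings of $E_p$. Hence $\liminf_nJ_n(p)/I_n(p)>1$ for every $p$.

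## 6 The normal and Cauchy densities

For these two densities $M_n(p)$ can be evaluated, however slowly or quickly the order tends to infinity.

**Theorem 5** *Let $p=p_n$ be even integers tending to infinity, and let $\nu=p+\frac12$.*

(a) *For the standard Cauchy density,*

$$I_n(p)\sim J_n(p)\sim\frac{\nu\sinh\theta}{\pi n},\qquad\text{where }\ 2\theta=\frac{\log n}\nu.$$

(b) *For the standard normal density,*

$$I_n(p)\sim J_n(p)\sim\frac{(\nu\sinh\theta\cosh\theta)^{1/2}}{\pi n},\qquad\text{where }\ 2\theta-\tanh\theta=\frac{\log n}\nu.$$

*Proof.* Condition (D) holds with $g(s)=e^{-2s}$ in case (a) and $g(s)=e^{-s^2}$ in case (b). Let $\omega_n$ be the numerator in the statement. By Theorem 3 it suffices to prove that $M_n(p)\sim\omega_n/n$.

The function $-\log g(s)+2\nu\,\eta(s/\omega_n)$ is convex. At $s_*=\omega_n/\cosh\theta$ we have

$$\eta(s_*/\omega_n)=\theta-\tanh\theta,\qquad-s_*g'(s_*)/g(s_*)=2\nu\tanh\theta.$$

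Its derivative therefore vanishes at $s_*$, and its value there is $\log n$. Thus

$$g(s)\,e^{-2\nu\eta(s/\omega_n)}\le1/n\quad\text{for all }s>0,\qquad\text{with equality at }s_*.$$

In particular $s_*\le t_n\le\omega_n$. Put $\psi(s)=s\,g(s)\Phi_p(s/\omega_n)$ on $(0,\omega_n]$. By (2.4),

$$\psi\le\frac{\omega_n}n,\qquad\psi(s_*)\ge\frac2e\,\frac{\omega_n}n.$$

Fix $c>1$. The derivative of $\log\psi$ with respect to $\log s$ is at least $\frac12$ for $s\le\frac14$ and at most $-1$ for $s\ge p+1$. Hence $\int_0^{\omega_n}\psi(s)\,ds/s=O(\log p)\,\omega_n/n$. Since $\Phi_p(1/c)$ decreases exponentially in $p$, (2.4) and (5.1) give

$$\int_0^\infty g(s)\,\Phi_p\Big(\frac s{c\,\omega_n}\Big)ds\le\Phi_p(1/c)\,O(\log p)\,\frac{\omega_n}n+\int_{t_n}^\infty g=o\Big(\frac{\omega_n}n\Big).$$

So $M_n(p)\le(c+o(1))\,\omega_n/n$.

Conversely, suppose that $t_n\le\omega\le\omega_n/c^2$. For $s_*/c\le s\le s_*$ we have $cs_*/\omega_n\le s/\omega\le1$. By (2.4),

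$$\int_{s_*/c}^{s_*}g(s)\,\Phi_p(s/\omega)\,ds\ge\Big(1-\frac1c\Big)\frac{\psi(s_*)}{\Phi_p(1/c)},$$

which exceeds $\omega_n/n$ for large $n$. Hence $M_n(p)\ge\omega_n/(c^2n)$ for large $n$. It remains to let $c$ decrease to $1$. □

**Corollary.** *Let $f$ be the standard normal or Cauchy density, and let $(p_n)$ be any sequence of even orders. Then $I_n(p_n)\sim\inf_{K\in L^2}\mathrm{MISE}_n(K)$ if and only if $p_n/\log n\to\infty$.*

*Proof.* We have $t_n=\frac12\log n$ for the Cauchy density and $t_n=\sqrt{\log n}$ for the normal density. If $p_n\to\infty$, Theorems 3 and 5 show that the ratio of the two errors is equivalent to

$$\frac{\sinh\theta}\theta\qquad\text{and}\qquad\Big(\frac{\sinh\theta\cosh\theta}{2\theta-\tanh\theta}\Big)^{1/2}$$

respectively. Both functions are continuous and exceed $1$ for $\theta>0$. They tend to $1$ at $0$ and to infinity at infinity. The ratio therefore tends to $1$ exactly when $\theta\to0$, that is, when $p_n/\log n\to\infty$.

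Along a subsequence on which $p_n$ is bounded, the ratio tends to infinity. Indeed $I_n(p)$ is non-increasing in $p$, and we can compare with orders equivalent to $\sqrt{\log n}$. □

For example, take $p_n\sim\log n$ and the normal density. Every sequence of kernels from $\mathcal H_{p_n}$ then has a MISE asymptotically at least $1.14$ times that of the best kernel, and the Epanechnikov hierarchy attains the exact constant.
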